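# Locating Errors in High-Rate Distributed Storage Systems Can Require Communication Proportional to the Sub-packetization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many bits a verifier needs in order to locate the corrupted nodes of a storage system that uses an $(n,k)$ MDS code over $\mathbb F_q$ with $\alpha$ rows per node. Dikaliotis, Dimakis and Ho hash every row, which for $\alpha=n-k$ and an object of size $\mathcal M$ costs $\Theta(n(n-k)\log\mathcal M)$ bits. We show that for some codes this is optimal up to a constant factor, even among interactive, nonlinear protocols that may fail with probability $1/3$. This holds when $2\le n-k\le n/100$ and $\log\mathcal M\le n/(n-k)^2$. It also holds when $\mathcal M$ is polynomial in $n$ and $n-k$ lies between a large constant and $n^{1-\epsilon}$. The second case follows from a lower bound of $\Omega(n\alpha\log\frac{n}{n-k})$ bits for locating $t\le(n-k)/2$ errors in folded Reed–Solomon codes of rate at least $7/8$, valid when $\alpha\ge32$ and $n\alpha<q\le(\frac n{n-k})^{t/7}$. With exponentially many rows, locating the errors can take $2^{\Omega(n)}$ bits, although $2n$ bits reveal whether there are any.

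## I. INTRODUCTION

We consider the cost of checking the integrity of an erasure-coded storage system. A data object of $\mathcal M$ bits is stored on $n$ nodes with an $(n,k)$ maximum distance separable (MDS) code, and an adversary alters the content of some nodes. A verifier has to find these nodes, so that they can be kept out of later repairs. Throughout we write $r=n-k$ and $t_1=\lfloor r/2\rfloor$.

To make repair cheap, storage codes divide the content of each node into $\alpha$ rows [2]. The number $\alpha$ is called the *sub-packetization*. Dikaliotis, Dimakis and Ho [1] take $\alpha=r$ and project all rows on one random vector. The projections form a short corrupted codeword, which the verifier decodes. Over a field of size about $t_1\mathcal M$, this identifies up to $t_1$ erroneous nodes with failure probability at most $1/\mathcal M$, using $\Theta(nr\log\mathcal M)$ bits.

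This cost appears to leave much room. Each node sends $r$ hashes although the verifier wants only one bit about it. Moreover, the factor $\log\mathcal M$ is there to make failure unlikely, so one might expect it to disappear when a constant failure probability is acceptable.

*Our contribution:* We show that, in general, neither factor can be removed. Our lower bounds allow arbitrary messages, any number of rounds, unlimited common randomness and failure probability $1/3$. They hold for every number $N\ge1$ of symbols in a row.

To explain the obstacle, suppose that the erroneous nodes hold random data. A parity check then gives a random answer unless it avoids all of them, and the verifier does not know which nodes to avoid. The scheme of [1] gets around this by collecting enough to evaluate every parity check. We exhibit codes for which shorter messages, linear or not, give the verifier too few checks. In particular, we prove the following.

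*Theorem 1:* Let $2\le r\le n/100$ and $q^\alpha\ge n^r$. There is an $\mathbb F_q$-linear $(n,k)$ MDS code with $\alpha$ rows per node for which every protocol that locates a single error communicates
$$\Omega\big(n\cdot\min\{\alpha\log q,\ n/r\}\big)\ \text{bits}.$$

Theorem 1 uses a random code, and at constant rate it gives only $\Omega(n)$. Our second and main result uses several errors to obtain a bound for an explicit code, including at constant rate.

*Theorem 2:* Let $r\le n/8$, $1\le t\le t_1$, $\alpha\ge32$ and $n\alpha<q\le(n/r)^{t/7}$. For the $(n,k)$ folded Reed–Solomon code over $\mathbb F_q$ with $\alpha$ rows per node, every protocol that locates $t$ errors communicates
$$\Omega\big(n\alpha\log(n/r)\big)\ \text{bits}.$$
The same holds when this code is used over any finite extension of $\mathbb F_q$.

The implied constants are absolute. In the setting of [1], the theorems give the following.

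*Corollary 1:* Let $\alpha=r$ and $t_1\mathcal M\le q\le2t_1\mathcal M$. Assume that either

a) $2\le r\le n/100$ and $\log\mathcal M\le n/r^2$, or

b) $\mathcal M\le n^\kappa$ and $r_0\le r\le n^{1-\epsilon}$, where $\kappa,\epsilon>0$ are fixed and $r_0=r_0(\kappa,\epsilon)$ is large enough.

Then, for the worst linear $(n,k)$ MDS code, the optimal cost of locating $t_1$ errors is $\Theta(n(n-k)\log\mathcal M)$ bits, at every failure probability between $1/\mathcal M$ and $1/3$. In case b) the constant depends on $\kappa$ and $\epsilon$.

Theorem 2 has two further consequences. First, if $100\le\alpha=r\le n/8$, it applies with $t=t_1$ and $q$ a power of two in $(nr,2nr]$. Thus $\Omega(n(n-k))$ bits are needed at constant rate too, over every extension of this field and for every $N$. Second, let $n=8r$ be large, let $q$ be the largest power of two not exceeding $8^{t_1/7}$, and let $\alpha=\lfloor(q-1)/n\rfloor$. Then locating $t_1$ errors costs $2^{\Omega(n)}$ bits. By contrast, for every linear MDS code in characteristic two, $2n$ bits decide whether errors are present and $2^{O(n)}$ bits locate them (Section III-A).

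We know of no earlier randomized lower bound for locating erroneous nodes that grows with $\alpha$. Shangguan and Tamo [3] study deterministic detection and correction of errors in a distributed codeword. Haramaty, Lee and Viola [4] prove randomized lower bounds for recovering a message symbol when errors are scattered over the symbols of all parties. Closest in spirit is the work of Chattopadhyay, Garg and Sherif [5], who show that membership in a union of subspaces forming a dual subspace design is hard for randomized *linear* queries. Our task is to handle arbitrary messages.

The Fourier expansion over the dual code and Lemma 2 below are standard in the study of leakage-resilient secret sharing [6], where list recovery of the dual code has also been used [7]. Theorem 1 follows the use of Chang's lemma [8] by Hosseini, Lovett and Yaroslavtsev [9], a method that needs very many parties. With few parties the usual tool is almost-periodicity [10], which loses a polynomial factor and, in its usual form, cannot be made linear [11].

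Theorem 2 avoids this loss in two steps. The first is a determinant inequality for arbitrary sets of folded Reed–Solomon codewords. It is a nonlinear counterpart of the folded Wronskian bound of Guruswami and Kopparty [12], in the style of the determinant method of Bombieri and Pila [13], and it uses the Frobenius identity of Guruswami and Rudra [14]. It shows that a few random nodes form a lossless condenser; see [15], [16] for earlier algebraic condensers. The second step shows that the dual of a linear lossless condenser extracts from the sum of two independent dense sources. Cheraghchi [17] proved such a duality for affine sources.

## II. MODEL

Let $\Sigma=\mathbb F_q^\alpha$. An $(n,k)$ MDS code with $\alpha$ rows is an $\mathbb F_q$-subspace $C\subseteq\Sigma^n$ whose projection on any $k$ nodes is a bijection onto $\Sigma^k$. Equivalently, the projection of the dual code $D=C^\perp$ on any $r$ nodes is a bijection onto $\Sigma^r$. For a set $T$ of nodes, let
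$$D_T=\{w\in D: w_i=0\text{ for all }i\in T\}.$$
As in [1], the system stores $N$ codewords, called columns, so that $\mathcal M=k\alpha N\log q$. Logarithms are binary. A node is *erroneous* if any of its symbols has been changed.

The nodes and the verifier share random bits that are independent of the data and the errors. The nodes broadcast bits one at a time. The speaker is determined by the randomness and the earlier bits, and its bit may also depend arbitrarily on its content. Erroneous nodes follow the protocol on their altered content, which only strengthens a lower bound. The verifier has no input, and its messages are free. The *cost* is the largest total number of bits sent by the nodes. A protocol *locates $t$ errors* if, for every object and every error pattern on at most $t$ nodes, the verifier outputs the set of erroneous nodes with probability at least $2/3$.

For Theorem 2, fix a generator $\gamma$ of $\mathbb F_q^*$. We identify $D$ with the polynomials $w\in\mathbb F_q[X]$ of degree less than $r\alpha$, where
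$$w_i=\big(w(\gamma^{(i-1)\alpha+j})\big)_{0\le j<\alpha},\qquad 1\le i\le n.$$
Then $C=D^\perp$ is the folded Reed–Solomon code [14], up to nonzero scalings of the symbols that each node can undo.

A *density* on a finite abelian group is a nonnegative function of mean one. Convolutions and norms of functions use averages, while norms of Fourier transforms use sums. We fix a nontrivial additive character $\psi$ of $\mathbb F_q$ and write $\chi_a(x)=\psi(\langle a,x\rangle)$ and $\hat f(a)=\mathbb E[f\overline{\chi_a}]$. Finally, $x_+=\max\{x,0\}$.

## III. ARBITRARY HASHES

### A. Illustrating example

Let $q$ be even, so that $\psi$ takes the values $\pm1$, and let $W$ be the set of erroneous nodes. Given a set $B$ of nodes, draw an independent uniform $w\in D_B$ for each stored column $y$. Node $i$ sends one bit, the product of $\chi_{w_i}(y_i)$ over the columns. The product of the $n$ answers is $1$ if every column agrees with a codeword outside $B$. Otherwise it is a uniform sign. Since $C$ has distance $r+1$, this tests whether $W\subseteq B$, provided that $|B\cup W|\le r$.

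Two tests with $B=\emptyset$ detect the presence of errors with probability $3/4$. To locate up to $t_1$ errors, one can test every $B$ of size at most $t_1$ a total of $n+2$ times and output the smallest set that always passes. This costs at most $n(n+2)2^n$ bits, whatever the values of $\alpha$, $q$ and $N$. Hence some restriction on $\mathcal M$ in Corollary 1 is necessary.

For a single error, it is enough to test $\emptyset$ and the parts of a partition into sets of size at most $r-1$, and then to use binary search within one part. Repeating each test $O(\log n)$ times costs $O(n(n/r+\log r)\log n)$ bits. So the term $n/r$ in Theorem 1 is also necessary, up to logarithmic factors.

### B. General case

Setting all columns but one to zero, we may assume that $N=1$. Choose nodes $i_1,\dots,i_t$ independently and uniformly, and let $T=\{i_1,\dots,i_t\}$. Store a uniform codeword plus a uniform word supported on $T$. Let $\mu_T$ be the resulting distribution on $\Sigma^n$, and let $\mu$ be the uniform distribution.

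A *box* is a nonempty set $R=A_1\times\dots\times A_n\subseteq\Sigma^n$. Put
$$c_i=\log\frac{|\Sigma|}{|A_i|},\qquad c(R)=\sum_ic_i,\qquad f_i=2^{c_i}1_{A_i}.$$
Then $\mu(R)=2^{-c(R)}$, $|\hat f_i|\le\hat f_i(0)=1$ and $\sum_a|\hat f_i(a)|^2=2^{c_i}$. Since $\mu_T$ is uniform on $D_T^\perp$,
$$\Lambda_T(R):=\frac{\mu_T(R)}{\mu(R)}=\sum_{w\in D_T}\prod_{i=1}^n\hat f_i(w_i).\tag{1}$$
Both proofs establish, for a suitable $c$, that
$$\mathbb E_T\,(1-\Lambda_T(R))_+\le\tfrac14\quad\text{for every box with }c(R)\le c.\tag{2}$$
By Lemma 1 below, (2) forces a cost of at least $c/4$.

*Proof of Theorem 1:* Let $Q=q^\alpha$ and identify $\Sigma$ with $\mathbb F_Q$ as an $\mathbb F_q$-space. Put
$$d=\Big\lfloor\min\Big\{\frac{\log Q}{10},\frac n{100r}\Big\}\Big\rfloor\ge1,\qquad c=\frac{nd}{50}.$$
Choose $h_1,\dots,h_n\in\mathbb F_Q^r$ independently and uniformly. Let $D=\{(u\cdot h_i)_i:u\in\mathbb F_Q^r\}$ and $C=D^\perp$. A random square matrix over $\mathbb F_Q$ is singular with probability less than $1/(Q-1)$. So the code fails to be MDS with probability less than $\binom nr/(Q-1)\le1/2$.

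A *signed sum* is a combination with coefficients in $\{0,1,-1\}$. Call node $i$ *exceptional* for $u_1,\dots,u_d\in\mathbb F_Q^r$ if $u\cdot h_i=0$ for some signed sum $u\ne0$ of these vectors. For a fixed tuple, nodes are exceptional independently, each with probability at most $3^d/Q$. We have $n\le Q^{1/2}$ and $3^d\le Q^{1/6}$. Hence the probability that some tuple has at least $4rd$ exceptional nodes is at most
$$Q^{rd}\,(n3^d/Q)^{4rd}\le Q^{-rd/3}<\tfrac12.$$
We may therefore fix an MDS code in which any $d$ dual words have fewer than $4rd\le n/25$ exceptional nodes.

Let $c(R)\le c$. Call a nonzero $w\in D$ *heavy* if $|\hat f_i(w_i)|\ge1/2$ for at least $n/2$ nodes. Lemma 2, applied to all the nodes, provides a set $I_0$ of size $2r$. A nonzero word that is not heavy has at least $n/2-2r$ factors of modulus below $1/2$ outside $I_0$. So the total contribution of such words to (1) has modulus at most
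$$2^{rc/n}\,2^{2r-n/2}<\tfrac18.\tag{3}$$

A family is *dissociated* if no signed sum with a nonzero coefficient vanishes. Suppose that $w^{(1)},\dots,w^{(d)}$ are heavy and dissociated. Their components at each nonexceptional node are then dissociated too. Count the pairs $(i,j)$ with $i$ nonexceptional and $|\hat f_i(w^{(j)}_i)|\ge1/2$. There are at least $d(n/2-n/25)=0.46\,nd$ of them. By Lemma 3 there are at most $12c=0.24\,nd$, a contradiction.

A maximal dissociated family of heavy words thus has fewer than $d$ members, and every heavy word is a signed sum of them. Pad this family with zeros to length $d$. If $i$ is not exceptional for it, then $D_{\{i\}}$ contains no heavy word, and (3) gives $\Lambda_{\{i\}}(R)\ge7/8$. For $t=1$ the expectation in (2) is therefore at most $1/25+1/8<1/4$. ∎

*Lemma 1:* If $t\le n/16$, $q^\alpha\ge16$ and (2) holds, then locating $t$ errors costs at least $c/4$ bits.

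*Proof:* Take a protocol of cost $b<c/4$ and fix its random bits. Its transcripts partition $\Sigma^n$ into at most $2^b$ boxes. The boxes with $c(R)>c$ have total $\mu$-measure at most $1/8$: there are none if $b=0$, and otherwise $2^{b-c}\le1/8$.

Compare the distribution of $(i_1,\dots,i_t,\text{transcript})$ when the input is drawn from $\mu_T$ with its distribution when the input is drawn independently from $\mu$. The total variation distance is
$$\sum_R\mu(R)\,\mathbb E_T(1-\Lambda_T(R))_+\le\tfrac18+\tfrac14.$$
In the second experiment, the output is a set of at most $t$ nodes containing $i_1$ with probability at most $t/n$. In the first, node $i_1$ is erroneous except with probability $q^{-\alpha}$. So the protocol succeeds with probability at most $3/8+1/16+1/16=1/2$, for every value of its random bits. ∎

*Lemma 2:* Every set $I$ of at least $2r$ nodes contains a set $I_0$ of $2r$ nodes such that
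$$\sum_{w\in D}\prod_{i\in I_0}|\hat f_i(w_i)|\le2^{r\,c(R)/|I|}.$$

*Proof:* Take the $2r$ nodes of $I$ with the smallest $c_i$ and split them into two halves. The projection of $D$ on each half is a bijection onto $\Sigma^r$. By Cauchy–Schwarz and Parseval, the sum is at most $\prod_{i\in I_0}2^{c_i/2}$. ∎

*Lemma 3 (a form of Chang's lemma [8]):* If $a_1,\dots,a_m\in\Sigma$ are dissociated and $|\hat f_i(a_j)|\ge1/2$ for all $j$, then $m\le12c_i$.

*Proof:* Choose complex numbers $\omega_j$ of modulus one so that $x_j=\frac14\mathrm{Re}(\omega_j\overline{\chi_{a_j}})$ satisfies $\mathbb E[f_ix_j]\ge1/8$. The product $P=\prod_j(1+x_j)$ is positive, and it has mean one by dissociativity. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$, and then Jensen's inequality,
$$m/16\le\mathbb E[f_i\ln P]\le\ln\mathbb E[f_iP]\le c_i\ln2.\qquad∎$$

Estimate (3) fails once $c$ exceeds about $n^2/r$, so Theorem 2 needs a different argument. From here through Lemma 7 we assume its hypotheses, which imply $r\ge2$, $n\ge16$ and $q>2^9$. We need the following definition.

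*Definition 1:* a) A random subgroup $D_T$ of $D$ is *$(L,\delta)$-lossless* if every $\nu:D\to[0,\infty)$ supported on at most $L$ points satisfies
$$\mathbb E_T\sum_{B\in D/D_T}\max_{w\in B}\nu(w)\ge(1-\delta)\sum_{w\in D}\nu(w).$$

b) For an integer $1\le s\le\alpha/2$ and $w\in D$, let
$$J(w)=(w(X),w(\gamma X),\dots,w(\gamma^{s-1}X)).$$
For $m\in\mathbb Z_{\ge0}^s$, let $J(w)^m$ be the corresponding monomial in these $s$ polynomials, and let $|m|$ be the sum of the entries of $m$. For $S\subseteq D$ with $1\le|S|\le q^s$, let $\Delta_s(S)$ be the least value of $\sum_l|m_l|$ over all $m_1,\dots,m_{|S|}$ such that
$$\det\big(J(w)^{m_l}\big)_{w\in S,\ 1\le l\le|S|}\ne0\quad\text{in }\mathbb F_q[X].\tag{4}$$
Lemma 4 shows that such exponents exist. We write $S/i$ for the partition of $S$ by the value of $w_i$.

*Proof of Theorem 2:* Put
$$c=\frac{n\alpha\log(n/r)}{6600},\qquad\eta=2^{-7},\qquad K=q^{\lceil\alpha/20\rceil},$$
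and let $c(R)\le c$. The characters of the syndrome group $G=\Sigma^n/C$ are the $\chi_w$ with $w\in D$. For a set $I$ of nodes, draw $y_i$ uniformly and independently from $A_i$ for $i\in I$, and set the other components to zero. Let $F_I$ be the density of $y+C$ on $G$. Then
$$\hat F_I(w)=\prod_{i\in I}\hat f_i(w_i).$$

Partition the nodes into four sets $I_1,\dots,I_4$, each of size at least $\lfloor n/4\rfloor\ge\max\{2r,n/5\}$. Lemma 6 gives $\|F_{I_j}\|_2^2\le K$ for each $j$. By Lemma 5, $D_T$ is $(q^{\lfloor\alpha/2\rfloor},\eta^4)$-lossless. Since $\lfloor\alpha/2\rfloor-2\lceil\alpha/20\rceil\ge0.4\alpha-2.5>10$ and $q>2^9$, we have $q^{\lfloor\alpha/2\rfloor}\ge K^2/\eta^8$.

Let $P_T$ be the operator that keeps only the Fourier coefficients in $D_T$. It averages a function over the cosets of a subgroup, so
$$u=P_T(F_{I_1}*F_{I_2}),\qquad v=P_T(F_{I_3}*F_{I_4})$$
are densities. By Lemma 7, both $\mathbb E_T\|u-1\|_1$ and $\mathbb E_T\|v-1\|_1$ are at most $24\eta$.

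For $a,b\ge0$ we have $ab\ge1-(1-a)_+-(1-b)_+$. Together with (1), this gives
$$\Lambda_T(R)=\mathbb E_x[u(x)v(-x)]\ge1-\tfrac12\|u-1\|_1-\tfrac12\|v-1\|_1.$$
Hence the expectation in (2) is at most $24\eta<1/4$, and Lemma 1 applies.

Finally, a protocol over an extension field must in particular work when the data and the errors lie in $\mathbb F_q$. ∎

*Lemma 4:* Let $1\le s\le\alpha/2$ and let $S\subseteq D$ satisfy $1\le|S|\le q^s$. Then

a) $|S|-1\le\Delta_s(S)\le|S|\,sq/2$;

b) $\displaystyle\sum_{i=1}^n\sum_{B\in S/i}\Delta_s(B)\le\frac{r\alpha}{\alpha-s+1}\,\Delta_s(S)$.

*Proof:* a) The exponents in (4) must be distinct, so at most one of them is zero. This gives the lower bound.

For the upper bound, let $\xi$ be a root of $X^{q-1}-\gamma$, as in [14]. Then $\xi^{q^j}=\gamma^j\xi$. Consequently $\xi$ has degree $q-1$ over $\mathbb F_q$, the map $w\mapsto w(\xi)$ is injective on $D$, and $w(\gamma^j\xi)=w(\xi)^{q^j}$. Let $m_l$ be the vector of base-$q$ digits of $l-1$. At $X=\xi$, the determinant (4) becomes the nonzero Vandermonde determinant $\det(w(\xi)^{l-1})$. Over an initial segment of the nonnegative integers, each digit has average at most $(q-1)/2$. This proves a).

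b) Let $\Phi$ be the determinant (4) for optimal exponents. It is nonzero and has degree at most $r\alpha\,\Delta_s(S)$. Fix a node $i$ and a point $a=\gamma^{(i-1)\alpha+j}$ with $0\le j\le\alpha-s$. We claim that $\Phi$ vanishes at $a$ to order at least $\sum_{B\in S/i}\Delta_s(B)$.

By Laplace expansion along the blocks of rows $B\in S/i$, it suffices to show that every $|B|\times|B|$ minor with row set $B$ is divisible by $(X-a)^{\Delta_s(B)}$. Fix $w^0\in B$. The value of $J(w)$ at $a$ is determined by $w_i$. So for $w\in B$, every entry of $J(w)-J(w^0)$ is divisible by $X-a$.

Expand each monomial around $J(w^0)$. By multilinearity in the columns, the minor is an $\mathbb F_q[X]$-combination of determinants
$$\det\big((J(w)-J(w^0))^{p_l}\big)_{w\in B,\ 1\le l\le|B|}.\tag{5}$$
Each of these is divisible by $(X-a)^{\sum_l|p_l|}$. Expanding back, (5) is an $\mathbb F_q[X]$-combination of determinants $\det(J(w)^{p'_l})$ with $|p'_l|\le|p_l|$. Hence (5) is zero whenever $\sum_l|p_l|<\Delta_s(B)$. This proves the claim.

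Each node provides $\alpha-s+1$ points $a$, and all these points are distinct because $n\alpha\le q-1$. Comparing the sum of the multiplicities with $\deg\Phi$ gives b). ∎

*Lemma 5:* $D_T$ is $(q^{\lfloor\alpha/2\rfloor},2^{-28})$-lossless.

*Proof:* Let $s=\lfloor\alpha/2\rfloor$. First take $\nu=1_S$ with $1\le|S|\le q^s$. Refine $S$ successively by the values at $i_1,\dots,i_t$. By Lemma 4b), applied to every current class, each step multiplies the expected sum of $\Delta_s$ over the classes by at most $2r/n$. The final classes are the nonempty intersections of $S$ with cosets of $D_T$. By Lemma 4a),
$$\mathbb E_T\big[|S|-\text{number of classes}\big]\le(2r/n)^t\,|S|\,sq/2.$$
Since $n/r\ge8$, we have $(2r/n)^t\le(r/n)^{2t/3}\le q^{-14/3}$. Since $\alpha<q/16$, we have $sq/2\le q^2/64$. The right side is thus at most $2^{-30}|S|$, as required.

For general $\nu$, apply this to the sets $\{\nu>\tau\}$ and integrate over $\tau>0$. ∎

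The next lemma is a weighted list-recovery bound, of the kind obtained by interpolation in [14].

*Lemma 6:* Let $c$, $K$ and $F_I$ be as in the proof of Theorem 2. If $c(R)\le c$ and $|I|\ge\max\{2r,n/5\}$, then $\|F_I\|_2^2\le K$.

*Proof:* Let $s=\lceil\alpha/20\rceil$, so that $K=q^s$. Lemma 2 gives $\sum_w|\hat F_I(w)|\le2^{c/2}$. Hence the words with $|\hat F_I(w)|<2^{-c/2}$ contribute at most $1$ to $\|F_I\|_2^2=\sum_w|\hat F_I(w)|^2$. Every other word contributes at most $1$, so it suffices to show that there are fewer than $q^s$ others.

Suppose that $S$ consists of $q^s$ words with $|\hat F_I(w)|\ge2^{-c/2}$, and let $w$ be uniform on $S$. Each function $2^{-c_i}|\hat f_i|^2$ is a probability distribution on $\Sigma$. Writing $H$ for entropy, Gibbs' inequality gives
$$\sum_{i\in I}H(w_i)\le\mathbb E_w\sum_{i\in I}\log\frac{2^{c_i}}{|\hat f_i(w_i)|^2}\le2c.\tag{6}$$

We now bound this sum from below. Let $B\subseteq S$ be nonempty and let $\theta>0$. The optimal exponents $m_l$ for $B$ are distinct, so by convexity
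$$|B|\exp\Big(-\frac{\theta\Delta_s(B)}{|B|}\Big)\le\sum_le^{-\theta|m_l|}\le(1-e^{-\theta})^{-s}\le(1+1/\theta)^s.\tag{7}$$
Choose $i\in I$ uniformly, and let $B$ be the class of $w$ in $S/i$. Since $\alpha-s+1\ge19\alpha/20$, Lemma 4 gives
$$\mathbb E\,\frac{\Delta_s(B)}{|B|}\le\frac5n\cdot\frac{20r}{19}\cdot\frac{sq}2=\frac s\theta,\qquad\text{where }\ \frac1\theta=\frac{50rq}{19n}.$$
Take logarithms in (7) and average. Since $rq/n>64$,
$$\mathbb E\log|B|\le s\log\big(e(1+1/\theta)\big)\le s\log(7.5\,rq/n).$$
For each $i$ we have $H(w_i)=s\log q-\mathbb E_w\log|B|$. Also, $\log(x/7.5)>(\log x)/33$ for $x\ge8$. Therefore
$$\sum_{i\in I}H(w_i)\ge|I|\,s\log\frac n{7.5r}>\frac n5\cdot\frac\alpha{20}\cdot\frac{\log(n/r)}{33}=2c,$$
contradicting (6). ∎

The last lemma does not use the structure of the code.

*Lemma 7:* Let $G$ be a finite abelian group with character group $D$, let $K\ge1$ and $0<\eta<1$, and let $D_T$ be a $(K^2/\eta^8,\eta^4)$-lossless random subgroup of $D$. If $F_1,F_2$ are densities on $G$ with $\|F_j\|_2^2\le K$, then
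$$\mathbb E_T\|P_T(F_1*F_2)-1\|_1\le24\eta.$$

*Proof:* On complex functions on $G$, define the seminorms
$$\|h\|_T=\Big(\sum_{w\in D_T\setminus\{0\}}|\hat h(w)|^4\Big)^{1/4},\qquad\rho_T(f)=\min_h\big(\|f-h\|_1+\|h\|_T\big).$$

*Step 1. For every density $g$ with $\|g\|_2^2\le K/\eta^2$, there is a density $g^*$, supported within the support of $g$, with $\mathbb E_T\,\rho_T(g^*)\le3\eta$.*

Let $\tilde g(x)=g(-x)$ and put
$$\sigma=\sum_w|\hat g(w)|^4\ge1,\qquad\nu=\frac{|\hat g|^4}\sigma,\qquad\phi=\frac{g*g*\tilde g}\sigma,\qquad g^*=g\phi.$$
Then $\phi\ge0$ and $\hat\phi=|\hat g|^2\hat g/\sigma$. By Parseval, $g^*$ is a density. Also $|\hat\phi|^{4/3}=\sigma^{-1/3}\nu$.

Let $Z$ contain one point of largest $\nu$ from each coset of $D_T$, and put $\lambda=\nu(D\setminus Z)$. By Parseval, the set $S=\{w:|\hat g(w)|^2\ge\eta^6/K\}$ has at most $K^2/\eta^8$ elements, and $\nu(D\setminus S)\le\eta^4$. Applying losslessness to $\nu1_S$ gives $\mathbb E_T\lambda\le2\eta^4$.

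Write $\phi=\phi_1+\phi_2$ with $\hat\phi_1=\hat\phi\,1_Z$, and let $h=g\overline{\phi_1}$. By Hölder's inequality,
$$|\hat h(w)|^4=\Big|\sum_{z\in Z}\overline{\hat\phi(z)}\,\hat g(z+w)\Big|^4\le\frac1\sigma\sum_{z\in Z}|\hat g(z+w)|^4=\nu(Z+w).$$
The sets $Z+w$ with $w\in D_T\setminus\{0\}$ partition $D\setminus Z$. Hence $\|h\|_T\le\lambda^{1/4}$.

Next choose a function $\omega$ of modulus one with $|\phi_2|=\omega\overline{\phi_2}$. Since $g\ge0$,
$$\|\widehat{g\omega}\|_4^4=\|(g\omega)*(g\omega)\|_2^2\le\|g*g\|_2^2=\sigma.$$
As $\phi$ is real, $g^*-h=g\overline{\phi_2}$. Parseval and Hölder now give
$$\|g^*-h\|_1=\mathbb E[g\omega\overline{\phi_2}]\le\|\widehat{g\omega}\|_4\|\hat\phi_2\|_{4/3}\le\sigma^{1/4}(\sigma^{-1/3}\lambda)^{3/4}=\lambda^{3/4}.$$
Thus $\rho_T(g^*)\le2\lambda^{1/4}$, whose expectation is at most $2(2\eta^4)^{1/4}<3\eta$.

*Step 2. Every density $F$ with $\|F\|_2^2\le K$ satisfies $\mathbb E_T\,\rho_T(F)\le4\eta$.*

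Maintain a remainder $F'$ with $0\le F'\le F$, starting from $F'=F$. While $\mathbb EF'\ge\eta$, apply Step 1 to $g=F'/\mathbb EF'$, and subtract from $F'$ the largest multiple of $g^*$ that leaves it nonnegative. The support of $F'$ shrinks each time, so the process ends. We obtain
$$F=\sum_l\beta_lg_l^*+F',\qquad\beta_l\ge0,\quad\sum_l\beta_l\le1,\quad\|F'\|_1<\eta.$$
The triangle inequality for $\rho_T$ gives the claim.

*Step 3.* Fix $T$, and let $h_j$ attain $\rho_T(F_j)$. Put $a_j=\|F_j-h_j\|_1$ and $b_j=\|h_j\|_T$. Comparison with $h=0$ shows that $a_j+b_j\le1$. The operator $f\mapsto P_Tf-\mathbb Ef$ has norm at most $2$ on $L^1$. By Parseval and Cauchy–Schwarz, it maps $h_1*h_2$ to a function of $L^2$ norm at most $b_1b_2$. Apply it to
$$F_1*F_2=(F_1-h_1)*F_2+h_1*(F_2-h_2)+h_1*h_2.$$
Since $\|h_1\|_1\le1+a_1$, we get
$$\|P_T(F_1*F_2)-1\|_1\le2a_1+2(1+a_1)a_2+b_1b_2\le3\big(\rho_T(F_1)+\rho_T(F_2)\big).$$
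Taking expectations and using Step 2 finishes the proof. ∎

*Proof of Corollary 1:* By [1, proof of Theorem 1], sending $nr$ symbols of $\mathbb F_q$ locates $t_1$ errors in any such code with failure probability at most $t_1/q\le1/\mathcal M$. Since $\log q=O(\log\mathcal M)$, this is the upper bound.

For the lower bound, note that $q\ge\mathcal M\ge kr\log q>nr$. In case a), Theorem 1 applies, and $\min\{r\log q,n/r\}\ge r\log\mathcal M$. In case b), choose $r_0\ge32$ large enough that $n/r\ge n^\epsilon\ge8$ and $t_1\ge7(\kappa+1)/\epsilon$. Then $q\le n^{\kappa+1}\le(n/r)^{t_1/7}$. So Theorem 2 applies, and $\log(n/r)\ge(\epsilon/\kappa)\log\mathcal M$. ∎

We close with the limits of these results. Both theorems concern particular codes, and other codes may be cheaper to verify. At constant rate and for $\mathcal M$ polynomial in $n$, a factor of $\log n$ remains between Theorem 2 and the scheme of [1]. Rates below $7/8$ are not covered. Nor do the theorems determine the best coefficient of $\log\mathcal M$ for one-round schemes with failure probability $1/\mathcal M$ when $n$ and $k$ are fixed and $\mathcal M\to\infty$.
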